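# The Price of an Unknown Gap for Bandit Learning in Matching Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

In bandit learning in matching markets, $N$ players learn their preferences over $K$ arms while competing for them during $T$ rounds. Kong, Wang and Li proved a player-optimal stable regret bound whose main term has coefficient $N^2\log T$. The known lower bound has coefficient $N\log T$, but it measures the preference gap only at the stable arm. We determine how far the coefficient can be reduced when the gap is measured there.

Let $\gamma$ be the smallest distance between a player's mean for its stable arm and its mean for another arm. Consider centralized algorithms that do not know $\gamma$ and guarantee regret $F/\gamma^2+O(K\log T/\gamma)$ in every market. For $N\ge15$, $K\ge N^{2+\epsilon}$ with $\epsilon>0$ fixed, and sufficiently large $T\ge K^{10}$, the best coefficient is
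$$F=\Theta(N\log T+N^2\log K).$$
For the same $N,T$ and every $K\ge2N$, it is $N\log T+\min\{K,N^2\}\log K$ up to a factor $O(\log^4N)$. Thus the known lower bound is not tight at finite horizons. The matching algorithm is not claimed to run in polynomial time.

## 1 Introduction

A platform that matches employers to workers often has to learn the employers' preferences from the matches it makes. Liu *et al.* [13] formalized this as a bandit problem in which each player's reward is compared with its reward in the player-optimal stable matching. One player's exploration can take away another player's arm, so the regret grows with the inverse square of a preference gap. We call this part the main term.

Sankararaman *et al.* [15] proved the lower bound $\Omega(\max\{N\log T/\Delta^2,K\log T/\Delta\})$, where $\Delta$ is the gap between a stable arm and the next worse arm. Kong, Wang and Li [10] removed $K$ from the main term of the upper bound. They obtained the coefficient $N^2\log T$ in general markets and $N\log T$ under the $\alpha$-condition. Both results use gaps that can be much smaller than $\Delta$. They asked which gap general markets require, whether their general bound can be improved, and what happens to their $\alpha$-condition bound when it is stated with $\Delta$.

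We address these questions through the gap $\gamma\le\Delta$ on the two sides of the stable arm. Our contributions are as follows.

- For $N\ge15$ and $K\ge2N$, we prove a lower bound whose coefficient contains $N^2\log(1+K/(N^2\log^3N))$. It applies to algorithms that are not told the gap, for gaps roughly between $KT^{-1/2}$ and $T^{-1/3}$. When $K\ge N^{2+\epsilon}$ and $T$ is polynomial in $K$, it exceeds the coefficient of [15] by a factor $\Omega(N)$.
- We give a centralized algorithm with coefficient $O(N\log T+\min\{K,N^2\}\log K)$ for the gap $\gamma$. This improves both the coefficient and the gap in the general bound of [10].
- We show that no algorithm satisfies both the general bound of [10] and its $\alpha$-condition bound stated with $\Delta$.

| | Coefficient of the main term | Gap | Setting |
|---|---|---|---|
| Liu *et al.* [13] | $O(K\log T)$ | $\Delta$ | known gap |
| Kong and Li [9] | $O(K\log T)$ | top $N+1$ arms | general |
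| Kong, Wang and Li [10] | $O(N^2\log T)$ | $\Delta_4$ | general |
| Kong, Wang and Li [10] | $O(N\log T)$ | top $N+1$ arms | $\alpha$-condition |
| Sankararaman *et al.* [15] | $\Omega(N\log T)$ | $\Delta$ | serial dictatorship |
| Theorem 4.1 | $\Omega\big(N\log T+N^2\log(1+\frac{K}{N^2\log^3N})\big)$ | $\gamma$ or $\Delta$ | $N\ge15$, $K\ge2N$, $T\ge K^{10}$ |
| Theorem 5.1 | $O(N\log T+\min\{K,N^2\}\log K)$ | $\gamma$ | general, centralized |

*Table 1: Comparison with the closest results. The gaps satisfy $\Delta_4\le\gamma\le\Delta$ (Definition 3.1).*

## 2 Related Work

Wang and Li [16] attain the coefficient $N\log T$ under serial dictatorship, using the minimum gap between any two arms. Xu *et al.* [17] characterize asymptotic regret vectors in serial dictatorships whose players have distinct favorite arms. They show that the scheduling of exploration decides which player pays for it. Our lower bound also concerns scheduling, but in it the platform does not yet know which players can afford to pay.

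Basu [2] bounds the number of unstable rounds through super-stability. Athanasopoulos *et al.* [1] identify the optimal stable matching from partial preferences, using the pervasive matchings of Rastegari *et al.* [14]. Both avoid the minimum gap, but their worst-case main terms are linear in $K$. Our stopping test is of the same kind as that of [1]. Lin *et al.* [12] prove a different trade-off between gap regimes, for approximation regret in markets with ties.

We use several known tools. The lower bound uses the change of measure of Lai and Robbins [11] and the binary-search argument of Ergün *et al.* [4] for testing sortedness. The algorithm deletes pairs that interrupt others without being matched, as in Kesten's efficiency-adjusted deferred acceptance [8]. It also identifies an answer at low confidence and then verifies it, as in Karnin [6].

## 3 Setting

There are $N$ players and $K\ge\max\{N,2\}$ arms. Player $i$ has unknown means $\mu_{i,a}\in(0,1]$, distinct over arms $a$. Each arm has a known strict ranking of the players. In each round every player proposes to an arm, and each arm accepts its favorite proposer. An accepted pair $(i,a)$ yields an independent sample from a fixed 1-subgaussian distribution with mean $\mu_{i,a}$. A rejected player receives $0$. A centralized algorithm knows $T$, chooses all proposals, sees all rewards and may randomize.

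For a profile $\nu$ of means, $\mathrm{GS}(\nu)$ is the output of the player-proposing Gale–Shapley algorithm, with ties broken by arm index. It is the player-optimal stable matching, also when only some pairs are allowed [5]. An arm that receives a proposal stays matched.

Write $m^*=\mathrm{GS}(\mu)$ and $\mu_i^*=\mu_{i,m_i^*}$, and call the $N$ arms used by $m^*$ *stable arms*. If $X_i(t)$ is player $i$'s reward in round $t$, its regret is
$$Reg_i(T)=\mathbb E\sum_{t=1}^T\big(\mu_i^*-X_i(t)\big).$$
Individual rounds may contribute negative regret. Throughout, $c$ denotes a positive absolute constant that may change between occurrences.

**Definition 3.1.** Let
$$\gamma=\min_{i,\ a\ne m_i^*}|\mu_i^*-\mu_{i,a}|,\qquad \Delta=\min_{i,a:\ \mu_{i,a}<\mu_i^*}(\mu_i^*-\mu_{i,a}),$$
with $\Delta=1$ if the second set is empty. Let $\Delta_4$ be the smallest difference between consecutive arms in any player's list, from its favorite down to the arm following its stable arm. In [10], $\Delta$ and $\Delta_4$ are called $\mathrm{gap}_1$ and $\mathrm{gap}_4$.

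**Definition 3.2.** Fix a stable matching. An order of the players is a *left order* if every arm that a player prefers to its partner is held by an earlier player. It is a *right order* if every player that a matched arm prefers to its partner is earlier than that partner. The $\alpha$-condition, as used in [10], says that some stable matching has both orders.

By induction along a left order, no other matching is weakly better for all players. A stable matching with a left order therefore equals $m^*$.

## 4 Lower Bound for General Markets

Let $N\ge15$ and $K\ge2N$, and let $d>0$ satisfy
$$K^2/d^2\le T\le 1/(100d^3).\tag{1}$$
Put $n=\lfloor(N-1)/7\rfloor$, $M=\lfloor(K-N-2)/4\rfloor$ and $D=\sqrt n\,d$. Then $n\ge\max\{2,N/14\}$, $M\ge K/12$ and $D\le1/(400N^{3/2})$.

The base market $\mathsf A$ has the following players, where $u\in[4]$ and $l,j,s\in[n]$.

| Player | Means above $1/4$ |
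|---|---|
| searcher $w^u_l$ | $y^u_l$: $1$ (if $l\ge2$); $\ y^u_{l+1}$: $\frac12$; $\ z^u$: $\frac12-D$ (if $l=n$); $\ f^u_1,\dots,f^u_M$: distinct in $[\frac12-3D,\frac12-2D]$ |
| explorer $e_j$ | $h_j$: $1-d$; $\ a_1,\dots,a_n$: distinct in $[1-3d,1-2d]$; $\ h_{j+1}$: $\frac12$ |
| guard $g_s$ | $a_s$: $1$; $\ a_{s+1}$: $1-D$ |
| victim $v$ | $a_{n+1}$: $1$; $\ a_{n+2}$: $\frac12$ |
| claimant $q_j$ | $h_j$: $1$; $\ b_j$: $\frac12$ |

The searchers form four chains. Chains 1 and 2 share the target $y^1_{n+1}=y^2_{n+1}=a_1$. Chains 3 and 4 share the target $y^3_{n+1}=y^4_{n+1}=h_1$. All other named arms are different. Each remaining player has its own arm of mean $1$. This uses $N+2+4M\le K$ arms, and all unspecified means are distinct numbers in $(0,1/4]$.

The *base order* lists the searchers by $(u,l)$, then the explorers, guards, victim, claimants and remaining players, each group by index. Every arm ranks players in this order, except that $a_s$ moves $g_{s-1}$ to the top for $2\le s\le n$.

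We obtain three more families by raising means:

- $\mathsf A(u,l,k)$, for $l<n$: in $\mathsf A$, raise the mean of $(w^u_l,f^u_k)$ to $\frac12+D$.
- $\mathsf B(k)$: in $\mathsf A$, raise the mean of $(w^u_n,f^u_k)$ to $\frac12+D$ for all four $u$.
- $\mathsf C(k,j,s)$: in $\mathsf B(k)$, raise the mean of $(e_j,a_s)$ to $1$.

All rewards are Gaussian with variance one.

### 4.1 Theoretical Results

**Theorem 4.1.** *Let $N\ge15$ and $K\ge2N$, and assume (1). For every centralized algorithm, one of the markets above has $d\le\gamma\le\sqrt N\,d$ and a player $i$ with*
$$Reg_i(T)\ \ge\ \frac{c}{\gamma^2}\left(N\log(Td^2)+N^2\log\Big(1+\frac{K}{N^2\log^3N}\Big)\right).$$

The proof is in Appendix A. When $T\ge K^{10}$, one may take $d=T^{-2/5}$, so that $\log(Td^2)=\frac15\log T$.

**Key idea of the proof.** In $\mathsf B(k)$ the platform must soon test most of the $n^2$ pairs $(e_j,a_s)$. Otherwise a claimant waits too long for its stable arm in some $\mathsf C(k,j,s)$. There are two ways to make room for these tests.

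The platform can remove the guards and run $n$ tests at a time. This costs each guard about $n/d^2=n^2/D^2$, which is expensive in $\mathsf A$, where the gap is $D$. Alternatively, it can shift the guards along their arms and remove only the victim. This frees one arm at a time and costs the victim about $n^2/d^2$, which is expensive in $\mathsf B(k)$.

Telling $\mathsf A$ from $\mathsf B(k)$ takes too long to help. Each searcher must inspect $M$ arms, and it cannot safely begin until its predecessors have finished.

**Discussion on the definition of gaps.** Since $\Delta\ge\gamma$, a guarantee stated with $\Delta$ implies the same guarantee with $\gamma$. Theorem 4.1 therefore limits both kinds of guarantee, even for an algorithm that is told $d$. It does not show that $N^2$ is necessary for $\Delta_4$, because $\Delta_4\le d$ in $\mathsf A$. It concerns guarantees that hold for all markets at a given horizon, as those of [10] do, and not the limit $T\to\infty$ in a fixed market.

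## 5 Identify-then-Verify Algorithm for General Markets

The algorithm first finds a candidate matching at low confidence. It then verifies the candidate at high confidence, sampling the relevant pairs in parallel.

Fix a confidence parameter $\lambda\ge1$. For a pair $x=(i,a)$, let $T_x$ be its number of recorded samples and $\hat\mu_x$ their mean. Write $r(t)=\sqrt{\lambda/t}$ and $r_x=r(T_x)$.

**Test$(\theta)$.** Set $\varepsilon=r(\theta)$. The test passes if $\mathrm{GS}(\nu)$ is the same matching for all $\nu$ satisfying $|\nu_x-\hat\mu_x|\le r_x+\varepsilon$ for every $x$. It then returns that matching and $\varepsilon$.

Given a threshold $\theta$, call $x$ *young* if $T_x<\theta$ and *mature* otherwise. A profile $\nu$ is *plausible* if

- $\nu_x=\hat\mu_x+2r_x$ on young pairs, with value $+\infty$ when $T_x=0$, and
- $|\nu_x-\hat\mu_x|\le r_x$ on mature pairs.

The *split market* has a young copy and a mature copy of every arm, both with that arm's ranking. Each pair uses the copy of its own type. Let $\mathrm{GS}^\circ(\nu,E)$ be the Gale–Shapley outcome there when only pairs in $E$ are allowed. Let $E_0$ be the set of all pairs.

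**Algorithm 1 (pruned Gale–Shapley).** Start with $\theta=1$ and a score $s_x=0$ for each pair. Write $\Phi(t)=\sum_x\min\{s_x,t\}$. Repeat the following step.

1. While $\Phi(\theta)>6N^2\theta$, double $\theta$. The resulting $\theta$ fixes the types for this step.
2. Set $E=E_0$. While some mature $x\in E$ belongs to $\mathrm{GS}^\circ(\nu,E)$ for no plausible $\nu$, delete one such $x$.
3. If $E$ contains mature pairs, *designate* one of minimum score and increase its score by one. Choose a plausible $\nu$ such that $m=\mathrm{GS}^\circ(\nu,E)$ contains the designated pair, if there is one.
4. If testing is on and $m$ has no young pair, run Test$(\theta)$. Stop with its output if it passes, and otherwise double $\theta$.
5. Play $m$ for two rounds and record one sample of each of its pairs. If both copies of an arm are used, the young pair gets the arm in the first round and the mature pair in the second. The other player takes an unused arm.

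Lines 2–4 are finite searches, since only the induced rankings matter. They may take exponential time.

**Identify$(\lambda)$.** If $K>N^2$, run Algorithm 1 with testing on. Otherwise sample all pairs in round-robin sweeps of $K$ rounds, and run Test$(\theta)$ after $\theta=1,2,4,\dots$ sweeps until it passes.

**Algorithm 2 (identify, then verify).** Let $H=\lceil K\log T\rceil+6$.

1. For $k=1,2,\dots$, run Identify$(40\log H)$ from scratch for at most $H^k$ rounds, until an attempt returns some $(m,\varepsilon)$.
2. Discard all samples. From now on use confidence radius $\sqrt{6\log T/T_x}$, and put $t_1=\lceil96\log T/\varepsilon^2\rceil$. In $Nt_1$ rounds, let every player sample every arm of $m$ exactly $t_1$ times.
3. For each player $i$ and each arm $a$ unused by $m$, play $m$ with $i$ moved to $a$. Stop after $t_1$ samples, or once the interval of $(i,a)$ lies strictly below that of $(i,m_i)$.
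4. If $\mathrm{GS}(\nu)=m$ for every $\nu$ in the product of the confidence intervals, commit to $m$. Otherwise run Algorithm 1 from scratch, with $\lambda=6\log T$ and testing off.

### 5.1 Theoretical Results

**Theorem 5.1.** *In every market, for $T\ge3$ and every player $i$, Algorithm 2 satisfies*
$$Reg_i(T)=O\left(\frac{N\log T+\min\{K,N^2\}\log K}{\gamma^2}+\frac{K\log T}{\gamma}\right).$$

The proof is in Appendix B. Fix a constant $C_0$ at least as large as the one hidden in Theorem 5.1. Let $F^*(N,K,T)$ be the infimum of all $F$ for which some centralized algorithm guarantees
$$Reg_i(T)\le F/\gamma^2+C_0K\log T/\gamma$$
for every player in every market.

**Corollary 5.2.** *For $N\ge15$, $K\ge2N$ and $T\ge\max\{K^{10},T_0\}$, where $T_0$ depends only on $C_0$,*
$$c\Big(N\log T+N^2\log\big(1+\tfrac{K}{N^2\log^3N}\big)\Big)\le F^*\le C_0\big(N\log T+\min\{K,N^2\}\log K\big).$$
*The two sides differ by a factor $O(\log^4N)$. If $K\ge N^{2+\epsilon}$, then $F^*=\Theta_\epsilon(N\log T+N^2\log K)$.*

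*Proof.* Apply Theorem 5.1, and Theorem 4.1 with $d=T^{-2/5}$. In the hard market $K\gamma\le T^{-1/4}$, so $C_0K\log T/\gamma$ is at most half of the lower bound once $T\ge T_0$.

If $K\ge N^{2+\epsilon}$, then $K/(N^2\log^3N)\ge K^{\epsilon/(2+\epsilon)}/\log^3K$, which gives the last claim. This covers all $K\ge N^3$. For $K\le N^3$, use $\log(1+y)\ge\frac12\min\{1,y\}$ and $\log K\le3\log N$. ∎

**Significance.** For $T$ polynomial in $K$ in this range, the better of the coefficients in [9] and [10] is optimal for $\gamma$ up to logarithmic factors. For $K\ge N^{2+\epsilon}$, the coefficient $N^2\log T$ of [10] is then optimal up to a constant. The term $N\log T$ takes over only when $T\ge K^{\Omega(N)}$.

Theorem 5.1 also shows that small gaps among the arms above a stable arm need not affect the regret. The example given in [10] in support of $\Delta_4$ exchanges a stable arm with the arm directly above it, a comparison that $\gamma$ already includes.

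## 6 Markets Satisfying the $\alpha$-condition

Under the $\alpha$-condition the upper bound holds with the gap of [15]. However, the coefficient $N\log T$ is out of reach for any algorithm that keeps the general guarantee of [10].

**Theorem 6.1.**

*(a) In markets satisfying the $\alpha$-condition, Theorem 5.1 holds with $\Delta$ in place of $\gamma$.*

*(b) Fix $C_1$, let $N$ be sufficiently large, and let $K=N^3$ and $T=K^{10}$. Suppose an algorithm guarantees $Reg_i(T)\le C_1(N^2\log T/\Delta_4^2+K\log T/\Delta_4)$ for all players in all markets. Then some market satisfying the $\alpha$-condition has a player with*
$$Reg_i(T)\ge cN\left(\frac{N\log T}{\Delta^2}+\frac{K\log T}{\Delta}\right).$$

The proof is in Appendix C. Part (b) does not cover algorithms that give up all guarantees outside the $\alpha$-condition.

## 7 Conclusion

For an unknown gap $\gamma$, and in the range of Corollary 5.2 with $K\ge N^{2+\epsilon}$, the optimal main term has coefficient $N\log T+N^2\log K$. The first part pays for verifying the stable matching. The second pays for exploring before the platform knows which players can be displaced. It would be interesting to close the logarithmic gap for smaller $K$, and to attain the same rate with a polynomial-time or decentralized algorithm.

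## A Proof of Theorem 4.1

Fix an algorithm. Call $\mathsf A$ and all $\mathsf A(u,l,k)$ the markets of type $\mathsf A$. Let $R_A,R_B,R_C$ be the largest regret at horizon $T$ over all players and all markets of the respective type. Lemma A.1 gives $d\le\gamma\le\sqrt N d$ in all of them.

Put $y=K/(N^2\log^3N)$, and apply Lemma A.4 with $L=40+\frac12\log(1+y)$. Some player in one of the markets has regret at least
$$\frac{cN^2}{\gamma^2}\min\Big\{L,\ y,\ \frac y{\sqrt{1+y}}\Big\}\ \ge\ \frac{cN^2\log(1+y)}{2\gamma^2},$$
where we used $\log(1+y)\le y/\sqrt{1+y}$.

Next put $Y=Td^2\ge N^2$, and apply Lemma A.2 with $\tau=T$ and $L=40+\frac14\log Y$. If its hypotheses fail, then
$$\max\{R_B,R_C\}\ge cY^{3/4}/d^2\ge cNY^{1/4}/d^2\ge cN\log Y/(4d^2).$$
If they hold, then $4nR_B\ge\mathbb E_{\mathsf B(k)}X\ge0.9\,n^2L/(18d^2)$. In both cases some regret is at least $cN\log Y/\gamma^2$.

The larger of the two lower bounds is at least half their sum. ∎

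**Lemma A.1.** *The player-optimal stable matchings are as follows.*

- *In $\mathsf A$, searcher $w^u_l$ gets $y^u_{l+1}$, except that $w^2_n,w^4_n$ get $z^2,z^4$. Further, $e_j,g_s,v,q_j$ get $h_{j+1},a_{s+1},a_{n+2},b_j$.*
- *In $\mathsf A(u,l,k)$, searcher $w^u_l$ gets $f^u_k$, and $w^u_{l'}$ gets $y^u_{l'}$ for $l'>l$. The target of chain $u$ goes to the last searcher of the other chain with that target. Everything else is as in $\mathsf A$.*
- *In $\mathsf B(k)$, each $w^u_n$ gets $f^u_k$, and the other searchers are as in $\mathsf A$. Further, $e_j,g_s,v,q_j$ get $h_j,a_s,a_{n+1},b_j$.*
- *In $\mathsf C(k,j,s)$, players $e_j,q_j,v$ get $a_s,h_j,a_{n+2}$, and $g_{s'}$ gets $a_{s'+1}$ for $s'\ge s$. Everything else is as in $\mathsf B(k)$.*

*The remaining players get their own arms. Types $\mathsf A$ and $\mathsf B$ satisfy the $\alpha$-condition. We have $\gamma=D$ in type $\mathsf A$, $d\le\gamma\le D$ in type $\mathsf B$, and $\gamma=\Delta_4=d$ in type $\mathsf C$.*

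*Proof.* In types $\mathsf B$ and $\mathsf C$, every arm that a player prefers to its partner is held by someone earlier in the base order. No $g_{s-1}$ prefers $a_s$ to its partner. So the matchings are stable and the base order is a left order.

In type $\mathsf A$ the same holds, except that the explorers also prefer $a_2,\dots,a_n$. These arms are held by their favorite players, so the matching is again stable. Moving the guards ahead of the explorers gives a left order.

The base order is a right order in types $\mathsf A$ and $\mathsf B$. Only the arms $a_s$ with $2\le s\le n$ need checking. In type $\mathsf A$ they hold their favorite player, and in type $\mathsf B$ they hold $g_s$, who comes after $g_{s-1}$. The gaps can be read from the table of means. ∎

For an integer $1\le\tau\le T$, define the following counts over the first $\tau$ rounds.

- $X_{j,s}$ is the number of matches of $e_j$ with $a_s$, and $X=\sum_{j,s\in[n]}X_{j,s}$.
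- $G$ is the sum over $s$ of the number of rounds in which $g_s$ holds neither $a_s$ nor $a_{s+1}$.
- $V$ is the number of rounds in which $v$ does not hold $a_{n+1}$.

The guards and the victim are $n+1$ players. Each explorer on one of the $n+1$ arms $a_1,\dots,a_{n+1}$ forces one of them off these arms. Hence
$$X\le G+V.\tag{2}$$

**Lemma A.2.** *For every $k$, $\mathbb E_{\mathsf B(k)}V\le2R_B$ and $\mathbb E_{\mathsf B(k)}X\le4nR_B$. If moreover $L\ge40$, $R_B\le\tau/1000$ and $R_C\le e^{-L}\tau/1000$, then*
$$\mathbb P_{\mathsf B(k)}\big(X\ge n^2L/(18d^2)\big)\ge0.9.$$

*Proof.* Write $\mathsf B=\mathsf B(k)$. In $\mathsf B$ the stable arms of the explorers, guards and victim are their favorites, so these players never have negative expected regret in a round. Each round counted in $G$ or $V$ costs its player at least $1/2$. Thus $\mathbb E_{\mathsf B}V\le2R_B$ and $\mathbb E_{\mathsf B}G\le2nR_B$, and (2) gives the bound on $X$.

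Let $Q_j$ count the rounds among the first $\tau$ in which $q_j$ holds $h_j$. In such a round, $e_j$ either holds one of $a_1,\dots,a_n$ or loses at least $1/4$. So $\sum_j\mathbb E_{\mathsf B}Q_j\le8nR_B$, and
$$\frac1n\sum_j\mathbb P_{\mathsf B}(Q_j>\tau/2)\le\frac{16R_B}{\tau}\le0.016.\tag{3}$$
In $\mathsf C=\mathsf C(k,j,s)$, the stable arm of $q_j$ is its favorite $h_j$, and every other outcome costs it at least $1/2$. Therefore $\mathbb P_{\mathsf C}(Q_j\le\tau/2)\le4R_C/\tau$.

The two markets differ only in the mean of $(e_j,a_s)$, by some $\beta\le3d$. After $t$ samples of this pair, the log-likelihood ratio of $\mathsf B$ to $\mathsf C$ is $t\beta^2/2+\beta W_t$, where $W$ is a standard Gaussian random walk under $\mathsf B$. Put $t_0=L/(9d^2)$, so that $t_0\beta^2\le L$. By Lemma D.2(a), this log-ratio exceeds $L$ at some $t\le t_0$ with probability at most $e^{-L/8}$. Consequently
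$$\mathbb P_{\mathsf B}(X_{j,s}\le t_0,\ Q_j\le\tau/2)\le e^{-L/8}+e^L\,\frac{4R_C}{\tau}\le0.011.$$
Together with (3), the expected fraction of pairs $(j,s)$ with $X_{j,s}\le t_0$ is at most $0.027$. By Markov's inequality, with probability at least $0.9$ this fraction is below $1/2$. In that case $X\ge n^2t_0/2$. ∎

Now set
$$\eta=\frac1{400\log_2N},\qquad \kappa=\Big\lfloor\frac{\eta^2M}{32D^2}\Big\rfloor,\qquad \tau=\Big\lfloor\frac{n\kappa}2\Big\rfloor.$$
Since $D\le\eta/6$ and $n\ge2$, both integers are positive. Hence
$$\kappa\ge\frac{\eta^2M}{64D^2},\qquad \frac{\eta^2M}{256d^2}\le\tau\le T.\tag{4}$$

**Lemma A.3.** *If $R_A\le\eta\kappa/2$, there is a $k$ such that $\mathbb P_{\mathsf B(k)}(\mathcal E)\le\mathbb P_{\mathsf A}(\mathcal E)+0.1$ for every event $\mathcal E$ determined by the first $\tau$ rounds.*

*Proof.* Say that $w^u_l$ *searches* when it is matched to one of $f^u_1,\dots,f^u_M$. Let $\sigma^u_l$ be the round of its $2\kappa$-th search, or $\infty$ if there is none. We first fix $u$ and omit it from the notation.

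For $l<l'$, let $\mathcal F_{l,l'}$ be the event that $w_{l'}$ searches more than $\kappa$ times up to round $\sigma_l\wedge T$. Outside this event,
$$\sigma_{l'}\ge\sigma_l+\kappa,\tag{5}$$
also when $\sigma_l=\infty$.

In $\mathsf A(u,l,k)$, the stable arm of $w_{l'}$ is its favorite, and each search costs it at least $1/2$. So $\mathcal F_{l,l'}$ has probability at most $2R_A/\kappa\le\eta$ there.

Under $\mathsf A$, some $f_k$ is sampled by $w_l$ at most $2\kappa/M$ times in expectation up to round $\sigma_l\wedge T$. The mean of this pair changes by at most $4D$. By Lemma D.2(b), the stopped histories in $\mathsf A$ and $\mathsf A(u,l,k)$ have divergence at most $16D^2\kappa/M\le\eta^2/2$. Pinsker's inequality gives $\mathbb P_{\mathsf A}(\mathcal F_{l,l'})\le2\eta$.

Arrange $[n]$ in a binary search tree of height at most $\log_2n$. Call $l$ *good* if $\mathcal F$ does not occur for any pair formed by $l$ and one of its proper ancestors. Each index fails to be good with probability at most $2\eta\log_2n\le1/200$. Any two good indices $l<l'$ satisfy (5), because their lowest common ancestor lies in $[l,l']$.

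With probability at least $1-3/200$, index $n$ is good and at least $n/2$ indices are good. Then $\sigma_n\ge2\kappa+(n/2-1)\kappa>\tau$. Therefore $\sigma=\min_u\sigma^u_n$ satisfies $\mathbb P_{\mathsf A}(\sigma\le\tau)\le0.06$.

Up to round $\sigma\wedge T$, the four last searchers make at most $8\kappa$ searches. So for some $k$, the stopped histories in $\mathsf A$ and $\mathsf B(k)$ have divergence at most $64D^2\kappa/M\le2\eta^2$, and total variation distance at most $\eta$. The event $\mathcal E\cup\{\sigma\le\tau\}$ is determined by the stopped history. Hence $\mathbb P_{\mathsf B(k)}(\mathcal E)\le\mathbb P_{\mathsf A}(\mathcal E)+0.06+\eta$. ∎

**Lemma A.4.** *For every $L\ge40$, at least one of the following holds.*

*(i) In a market of type $\mathsf A$ or $\mathsf B$, some player has regret at least $c\min\{N^2L,\ K/\log^3N\}/\gamma^2$.*

*(ii) $R_C\ge ce^{-L}K/(d^2\log^2N)$.*

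*Proof.* By (4) and Lemma A.1, (i) holds if $R_A>\eta\kappa/2$ or $R_B>\tau/1000$, and (ii) holds if $R_C>e^{-L}\tau/1000$. Otherwise take $k$ from Lemma A.3 and put $Z=n^2L/(18d^2)$. Lemma A.2 and (2) give $\mathbb P_{\mathsf B(k)}(G+V\ge Z)\ge0.9$.

If $\mathbb P_{\mathsf B(k)}(V\ge Z/2)\ge0.4$, then $2R_B\ge Z/5$, which gives (i).

Otherwise $\mathbb P_{\mathsf B(k)}(G\ge Z/2)\ge0.5$. Then $\mathbb P_{\mathsf A}(G\ge Z/2)\ge0.4$, so $\mathbb E_{\mathsf A}G\ge Z/5$. In $\mathsf A$, a guard loses at least $1/2$ in each round counted in $G$, and gains at most $D$ in any other round. By (1), some guard therefore has regret at least
$$\frac Z{10n}-DT\ \ge\ \frac{nL}{180d^2}-\frac{\sqrt n}{100d^2}\ \ge\ \frac{nL}{200d^2}=\frac{n^2L}{200D^2}.$$
Since $\gamma=D$ in $\mathsf A$, this gives (i). ∎

## B Proof of Theorem 5.1

We may assume $K\le T$, since the bound is otherwise trivial. A player's *cost* is the sum of the positive parts of its per-round mean losses. Its expectation bounds the regret, and stopping a procedure early cannot increase it.

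A run with parameter $\lambda$ is *sound* if, for every pair $x$ and every $t\le T$, the mean of its first $t$ samples is within $r(t)$ of $\mu_x$. For $\lambda=6\log T$, a union bound shows that a run is unsound with probability at most $2NK/T^2$. This contributes at most $2N$ to the expected cost. In particular, we may assume that the intervals in Lines 2–4 of Algorithm 2 contain $\mu$, so any commitment is to $m^*$. By Lemma B.1(a), the fallback in Line 4 has expected cost $O(H^2/\gamma^2)$.

Now let $\lambda=40\log H$ and $P=\min\{K,N^2\}$. Apply Lemma D.2(a) to each of the at most $3\log T$ dyadic ranges of $t$. Given the past, an attempt is unsound with probability at most
$$6NK\log T\cdot e^{-\lambda/4}\le H^{-7}.$$
By Lemma B.1(b), there is a $k_0$ with $H^{k_0}=O(H^4/\gamma^2)$ such that every sound attempt $k\ge k_0$ returns an answer.

*Sound attempts.* Those with $H^k\le\gamma^{-2}$ cost at most $2/\gamma^2$ in total. There are only $O(1)$ others, because $H^{k_0}=O(H^4/\gamma^2)$ and at most one sound attempt has $k\ge k_0$. Their total cost is $O(P\lambda/\gamma^2+K\lambda/\gamma)$.

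*Verification after a sound attempt.* Here $m=m^*$, $\varepsilon\ge\gamma/64$, and $\mathrm{GS}(\nu)=m^*$ whenever $\|\nu-\mu\|_\infty\le\varepsilon$. Line 2 costs $O(N\log T/\gamma^2)$.

For an unused arm $a$, put $g=\mu_i^*-\mu_{i,a}\ge\gamma$. We also have $g\ge\varepsilon$, since otherwise raising $\mu_{i,a}$ by $\varepsilon$ would make $m^*$ unstable. The interval of $(i,m_i)$ has radius at most $\varepsilon/4$. So sampling of $(i,a)$ stops once its radius is below $g/4$. Only player $i$ pays for these rounds, and it pays $O(\log T/g)$. Line 3 therefore costs each player $O(K\log T/\gamma)$.

Take any $\nu$ in the final product of intervals. At a pair with $t_1$ samples, it is within $\varepsilon/2$ of $\mu$. At every other pair $(i,a)$, both $\nu_{i,a}$ and $\mu_{i,a}$ are below $\nu_{i,m_i}$. Replace $\nu$ by $\mu$ at these other pairs and apply Lemma D.1(b). This gives $\mathrm{GS}(\nu)=m^*$, so the algorithm commits.

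*Unsound attempts.* If attempt $k$ returns, then $\varepsilon^{-2}\le H^k$. Its verification thus takes at most $NKt_1=O(H^{k+2})$ rounds. Attempt $k$ is reached with probability at most $H^{-7(k-k_0)_+}$, and there are at most $H$ attempts. Including verification and fallback, unsound attempts contribute
$$\sum_{k\le H}H^{-7-7(k-k_0)_+}\,O\big(H^{k+2}+H^2/\gamma^2\big)=O(1/\gamma^2).$$

Finally, $\lambda=O(\log K+\log\log T)=O(\log T)$. The inequality $\log y\le y$, applied to $y=\log T/P$, gives $P\log\log T\le\log T+P\log K$. Adding the contributions proves the theorem. ∎

For the remaining lemmas, put $\theta_0=1024\lambda/\gamma^2$, so that $r(\theta_0)=\gamma/32$. Let $\theta^*<4\theta_0$ be the least power of two that is at least $2\theta_0$.

Call a step of Algorithm 1 *crowded* if $m$ contains a young pair on a stable arm. Call it *accurate* if every mature pair in the final set $E$ has $T_x\ge\theta_0$. Scores never exceed sample counts at the start of a step. So in an inaccurate step, both the threshold and the designated pair's previous score are below $\theta_0$.

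**Lemma B.1.** *In a sound run the following hold.*

*(a) Algorithm 1, with testing on or off, costs each player $O(N^2\lambda/\gamma^2+K\lambda/\gamma)$.*

*(b) Identify$(\lambda)$ returns within $4NK\theta^*$ rounds and costs each player $O(P\lambda/\gamma^2+K\lambda/\gamma)$. It returns $m^*$ and some $\varepsilon\ge\gamma/64$ such that $\mathrm{GS}(\nu)=m^*$ whenever $\|\nu-\mu\|_\infty\le\varepsilon$.*

*In every run, sound or not, a returned $\varepsilon$ has $\varepsilon^{-2}$ at most the number of rounds used.*

*Proof.* (a) By Lemma B.5, there are at most $N^2\theta^*$ crowded steps and at most $\Phi(\theta^*)\le6N^2\theta^*$ inaccurate steps. Each costs at most $2$.

In any other step, Lemma B.3 shows that player $i$ can lose only on a young pair $x$ with $\mu_x+3r_x\ge\mu_i^*-\gamma/16$. Its loss per round is $g=\mu_i^*-\mu_x\ge\gamma$, so $r_x\ge g/4$. This happens in at most $16\lambda/g^2+1$ steps, each costing $2g$. Summing over arms proves (a).

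(b) For Algorithm 1, at most $NK\theta^*$ steps contain a young pair. Every other step stops or doubles $\theta$, so there are at most $\theta^*$ of them. For round-robin sampling, every profile in the test is within $3r(\theta)$ of $\mu$. By Lemma D.1(a) the test passes once $\theta\ge\theta_0$, hence within $K\theta^*$ rounds.

In both cases $\varepsilon\ge r(\theta^*)\ge\gamma/64$. The profiles covered by the test include all those within $\varepsilon$ of $\mu$, which gives the claim about the output.

Finally, when the test is run some pair has at least $\theta$ samples, and $\varepsilon^{-2}=\theta/\lambda\le\theta$. ∎

**Lemma B.2.** *For every plausible $\nu$ and the set $E$ produced in Line 2, every player weakly prefers $\mathrm{GS}^\circ(\nu,E)$ to $\mathrm{GS}^\circ(\nu,E_0)$ under $\nu$. Both match all players and use the same copies of arms.*

*Proof.* Each deletion removes a pair outside the current outcome for $\nu$. That outcome stays stable, so the new player-optimal outcome is weakly better.

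Under $E_0$ every player has $K\ge N$ available copies, so all players are matched. By stability, any copy that a player weakly prefers to its partner in $\mathrm{GS}^\circ(\nu,E_0)$ is used by that matching. The two sets of $N$ used copies therefore coincide. ∎

**Lemma B.3.** *In an accurate, uncrowded step of a sound run, $\nu_{i,m_i}\ge\mu_i^*-\gamma/16$ for every $i$. Every mature pair $(i,a)$ of $m$ satisfies $\mu_{i,a}\ge\mu_i^*$ and uses a stable arm. No arm is used twice.*

*Proof.* Let $\nu'$ equal $\nu$ on $E$ and $\mu$ on the deleted pairs. Then $\nu'$ is plausible and $m=\mathrm{GS}^\circ(\nu',E)$. We have $\nu'_x\ge\mu_x$ on young pairs and $|\nu'_x-\mu_x|\le\gamma/16$ on mature pairs.

Consider the run of $\mathrm{GS}^\circ(\nu',E_0)$. By Lemma B.2, no young copy of a stable arm is matched, so none receives a proposal. Suppose some player is rejected by its stable arm, and consider the first such rejection. It occurs at the mature copy of $a=m_i^*$, which rejects $i$ in favor of some $j$.

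Player $j$ has not been rejected by $m_j^*$, so $\nu'_{j,a}\ge\nu'_{j,m_j^*}$. This gives $\mu_{j,a}\ge\mu_j^*-\gamma/8$. Since $\gamma\le\Delta$ and $a\ne m_j^*$, we get $\mu_{j,a}>\mu_j^*$. Then $(j,a)$ blocks $m^*$, a contradiction.

Thus no player is rejected by its stable arm, and Lemma B.2 gives $\nu_{i,m_i}\ge\nu'_{i,m_i^*}\ge\mu_i^*-\gamma/16$. A mature pair $(i,a)$ of $m$ then has $\mu_{i,a}\ge\mu_i^*-\gamma/8$, and hence $\mu_{i,a}\ge\mu_i^*$. By stability of $m^*$, arm $a$ is a stable arm. The young pairs of $m$ use no stable arm, so no arm is used twice. ∎

**Lemma B.4.** *In a sound run, if $\theta\ge\theta_0$ and $m$ has no young pair, then Test$(\theta)$ passes.*

*Proof.* Here $\varepsilon\le\gamma/32$. By Lemma B.2, the run of $\mathrm{GS}^\circ(\nu,E_0)$ makes no proposal along a young pair. It is therefore also a run in the original market, and remains so when the young entries of $\nu$ are lowered to their true means. The resulting profile is within $2\varepsilon$ of $\mu$, so the outcome is $m^*$ by Lemma D.1(a). Hence all pairs of $m^*$ are mature, and every young $x=(i,a)$ satisfies
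$$\hat\mu_x+2r_x\le\nu_{i,m_i^*}\le\mu_i^*+2\varepsilon.$$

Let $\nu'$ be any profile covered by the test. Then $\nu'_{i,m_i^*}\ge\mu_i^*-3\varepsilon$. If $x=(i,a)$ has $r_x>6\varepsilon$, it is young, and
$$\max\{\mu_x,\nu'_x\}\le\hat\mu_x+r_x+\varepsilon<\mu_i^*-3\varepsilon.$$
At all other pairs, $|\nu'_x-\mu_x|\le13\varepsilon<\gamma/2$. Replacing $\nu'$ by $\mu$ at the pairs with $r_x>6\varepsilon$ gives outcome $m^*$ by Lemma D.1(a). Lemma D.1(b) then gives $\mathrm{GS}(\nu')=m^*$. ∎

**Lemma B.5.** *Throughout a sound run of Algorithm 1, $\theta\le\theta^*$ and $\Phi(\theta^*)\le6N^2\theta^*$, and there are at most $N^2\theta^*$ crowded steps.*

*Proof.* Suppose $\theta\le\theta^*$ so far. The quantity $\Phi(\theta^*)$ counts the steps whose designated pair had score below $\theta^*$. We cover these steps by three classes.

1. Crowded steps. Each samples one of $N^2$ pairs whose count is below $\theta^*$, so there are at most $N^2\theta^*$.
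2. Steps whose designated pair uses a stable arm. These contribute at most $N^2\theta^*$.
3. All other such steps. They are inaccurate by Lemma B.3, so each has $\theta<\theta^*/2$ and increases $\Phi(\theta^*/2)$ by one.

After Line 1 of the last step in class 3, we have $\Phi(\theta)\le6N^2\theta$. Since $\Phi(t)/t$ is nonincreasing in $t$, we also have $\Phi(\theta^*/2)\le3N^2\theta^*$ at that moment. So class 3 has at most $3N^2\theta^*+1$ steps.

Altogether $\Phi(\theta^*)\le5N^2\theta^*+1\le6N^2\theta^*$. Line 1 therefore never doubles the value $\theta^*$. By Lemma B.4, neither does Line 4. ∎

## C Proof of Theorem 6.1

(a) Appendix B uses only two properties of $\gamma$: the inequalities $0<\gamma\le\Delta\le1$, and Lemma D.1(a). Under the $\alpha$-condition, both hold with $\Delta$ in its place.

(b) Take $d=K^{-4}$, which satisfies (1), and apply Lemma A.4 with $L=40+\frac12\log N$. Alternative (ii) would give $R_C\ge cN^{5/2}/(d^2\log^2N)$. But $\Delta_4=d$ in type $\mathsf C$ and $\log T=30\log N$, so the assumed guarantee gives $R_C=O(C_1N^2\log N/d^2)$. This is a contradiction for large $N$.

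Thus (i) holds, and some market satisfying the $\alpha$-condition has a player with regret at least $cN^2\log T/\gamma^2$. In that market $\gamma\le\min\{\Delta,1/K\}$, so
$$\frac{N\log T}{\Delta^2}+\frac{K\log T}{\Delta}\le\frac{(N+1)\log T}{\gamma^2}.$$
This proves (b). ∎

## D Technical Lemmas

The proof of part (a) below combines an observation of Liu *et al.* [13] with the stable improvement cycles of Erdil and Ergin [3].

**Lemma D.1.** *(a) If $\|\nu-\mu\|_\infty<\gamma/2$, then $\mathrm{GS}(\nu)=m^*$. Under the $\alpha$-condition, $\|\nu-\mu\|_\infty<\Delta/2$ suffices.*

*(b) Let $\mathrm{GS}(\nu)=m$. Suppose $\nu'$ differs from $\nu$ only at pairs $(i,a)$ where both are strictly below $\nu_{i,m_i}$. Then $\mathrm{GS}(\nu')=m$.*

*Proof.* For (b), the two runs make the same proposals.

For (a), let $m=\mathrm{GS}(\nu)$. Under either hypothesis, every arm ranked above $m_i^*$ by $\nu$ is also above it under $\mu$. So $m^*$ is stable for $\nu$, and $m$ is weakly better than $m^*$ for all players under both profiles. Under the $\alpha$-condition, the left order gives $m=m^*$.

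If $\|\nu-\mu\|_\infty<\gamma/2$, the set of arms above $m_i^*$ is the same under both profiles. Suppose $S=\{i:m_i\ne m_i^*\}$ is nonempty. Stability of $m^*$ gives $m(S)=m^*(S)$.

For $a\in m^*(S)$, let $p(a)$ be its favorite among the players who prefer $a$ to their partner in $m^*$. The partner of $a$ in $m$ is one such player. We have $p(a)\in S$, since otherwise $(p(a),a)$ would block $m$ under $\nu$. So $a\mapsto m^*_{p(a)}$ maps $m^*(S)$ to itself without fixed points, and has a cycle.

Starting from $m^*$, give every arm $a$ on this cycle to $p(a)$. Some players improve and none is worse off. An arm on the cycle belongs to no blocking pair, by the choice of $p(a)$. A blocking pair with any other arm would also block $m^*$. The new matching is therefore stable, contradicting the player-optimality of $m^*$. ∎

**Lemma D.2.** *(a) If $W_t$ is a sum of $t$ independent centered 1-subgaussian variables, then $\mathbb P(\max_{t\le t_0}W_t\ge z)\le e^{-z^2/(2t_0)}$ for $z>0$.*

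*(b) Run one algorithm in two unit-variance Gaussian markets $\mu,\mu'$ with the same arm rankings. For a stopping time $\sigma\le T$, the Kullback–Leibler divergence between the histories up to $\sigma$ is*
$$\tfrac12\sum_x\mathbb E_\mu[T_x(\sigma)]\,(\mu_x-\mu'_x)^2,$$
*where $T_x(\sigma)$ counts the matches of pair $x$ up to $\sigma$.*

Part (a) is Doob's maximal inequality applied to $e^{sW_t}$ with $s=z/t_0$. Part (b) is Wald's identity applied to the log-likelihood ratio, as in [7].
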